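# Necessary and Sufficient Conditions for Attainment in Nonconvex, Simple Integrals of Product Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous and let $g:\mathbb R\to(0,\infty)$ be continuous. We determine all pairs $(f,g)$ for which

$$\min\left\{\int_0^T g(x(t))f(x'(t))\,dt:\ x\in AC([0,T]),\ x(0)=x_0,\ x(T)=x_T\right\}\tag{$\mathcal P$}$$

has a solution for all data for which the relaxed problem, with the convex envelope $f^{**}$ in place of $f$, has one. No growth or monotonicity is assumed. If $f^{**}$ is not constant and $\{f^{**}<f\}$ has no unbounded component, this property fails exactly when $0<f^{**}(0)<f(0)$ and $g$ has a *trap*. This is a point $m$ such that, for some $K>0$,

$$g(m)<g(s)+K\left|\int_m^s(g(\sigma)-g(m))^+\,d\sigma\right|\qquad\text{for all } s\ne m \text{ near } m.$$

Each unbounded component adds one explicit condition, and the case of constant $f^{**}$ is elementary. Traps also characterize solvability for all data for nonnegative, superlinear, autonomous Lagrangians that are finite and continuous together with their convex envelope.

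*Key Words:* nonconvex minimum problems; simple integrals; relaxation; existence and nonexistence of solutions

---

This paper concerns the existence of solutions to the one dimensional problem $(\mathcal P)$. When $f$ is not convex, the direct method applies at best to the relaxed problem

$$\min\left\{\int_0^T g(x(t))f^{**}(x'(t))\,dt:\ x\in AC([0,T]),\ x(0)=x_0,\ x(T)=x_T\right\}.\tag{$\mathcal P^{**}$}$$

We say that the pair $(f,g)$ has the *attainment property* if, for every $T>0$ and $x_0,x_T\in\mathbb R$, problem $(\mathcal P)$ has a solution whenever $(\mathcal P^{**})$ has one.

Celada and Perrotta [5, Theorem 1.2] proved this property assuming that the graph of $f^{**}$ contains no nonvertical ray, that $f^{**}$ grows at least linearly, and that

(a) $g$ is monotone on a left and on a right neighbourhood of every point;

(b) $g$ has no strict local minima.

Bolza-type examples show that (b) cannot be omitted, whereas (a) is attributed in [5] to the method of proof. The same authors treated general autonomous Lagrangians in [6].

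For superlinear $f$ with $f^{**}(0)=f(0)$, no monotonicity is needed; see Fusco, Marcellini and Ornelas [12] and Ornelas [13]. Further sufficient conditions are given in Carlota's thesis [3]. Noncoercive or discontinuous autonomous problems were studied by Cupini, Guidorzi and Marcelli [8] and by Cupini and Marcelli [9], who also give nonexistence criteria. Bianchini and Cupini [2] obtain attainment for such problems without requiring convexity at zero. To our knowledge, none of these works identifies the exact class of admissible pairs $(f,g)$, even for superlinear $f$.

Our aim is to find this class (Theorem 1.2). Under the hypotheses of [5] on $f$, and when $0<f^{**}(0)<f(0)$, conditions (a) and (b) are replaced by the absence of traps, which is both necessary and sufficient. The hypotheses on $f$ can then be removed as well. An unbounded component of $\{f^{**}<f\}$ is compatible with attainment under an explicit condition that depends on where the corresponding ray of the graph of $f^{**}$, once extended, meets the vertical axis.

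As model cases, consider

$$g(s)=1+\max\{s\sin(1/s),0\},\qquad g(0)=1,$$

and the function that equals $g$ for $s>0$ and $1$ for $s\le0$. Both satisfy (b) and fail (a). The second, mentioned in [5] as lying outside the scope of that paper, has no traps. The first has a trap at the origin, so (a) cannot simply be deleted. We shall also see that a trap need not be a local minimum point, and that no condition involving only the ordering of the values of $g$ can characterize attainment.

Some of our tools are known. Time reparametrization as a source of the DuBois-Reymond condition goes back at least to [1]; see also [10]. Its use to eliminate nonconvex velocities is found in [7, 4], and relaxed minimizers with a single interval of rest occur in [13, 9]. We also recall from the work of Carlota and Ornelas (see [3]) the idea of testing a minimum point by integral means of the coefficient and of replacing a rest by closed loops. We have not been able to compare our statements with the precise ones given there, but Example 2 below shows that the sign of these means does not decide attainment. Our contributions are the trap condition, its necessity, and the classification of the unbounded components.

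Section 1 contains the notations, the main results, examples and corollaries. The theorems are proved in Section 2.

## 1. NOTATIONS AND STATEMENT OF THE MAIN RESULTS

We write $r^\pm=\max\{\pm r,0\}$, we denote Lebesgue measure by $|\cdot|$, and we let $[m,s]$ be the segment with endpoints $m$ and $s$, in either order. Local extrema are not assumed to be strict.

Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous, and set

$$\Delta=\{f^{**}<f\},\qquad C=\{f^{**}=f<\infty\}.$$

We use the following standard facts of one dimensional convex analysis (see [11] and [5, Section 1]). The set $\Delta$ is open. On the closure of each of its components, $f^{**}$ is affine, say $f^{**}(\xi)=q+d\xi$, and the finite endpoints of the component belong to $C$. We call $q$ the *intercept* of the component. The line $q+d\xi$ lies below $f^{**}$ everywhere, so $q\le f^{**}(0)$. An unbounded component of $\Delta$ will be called an *asymptote* of $f$.

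Whenever $f^{**}(\xi)<\infty$ and $\varepsilon>0$, there are $\xi_1,\xi_2\in\operatorname{dom}f$ and $\omega\in[0,1]$ with

$$\xi=\omega\xi_1+(1-\omega)\xi_2,\qquad \omega f(\xi_1)+(1-\omega)f(\xi_2)\le f^{**}(\xi)+\varepsilon.\tag{1.1}$$

If $\varphi:\mathbb R\to[0,\infty]$ is convex and not constant, there are $\kappa,V>0$ and a sign such that

$$\varphi(\xi)\ge\kappa(\pm\xi-V)^+\qquad\text{for all }\xi.\tag{1.2}$$

If $x\in AC([0,T])$, then $x'=0$ a.e. on the preimage of any null set, and

$$\int_{t_1}^{t_2}p(x)x'\,dt=\int_{x(t_1)}^{x(t_2)}p(s)\,ds\tag{1.3}$$

for every locally bounded Borel function $p$. In particular, if $x(0)=x(T)$, $p\ge 0$ and $R$ is the range of $x$, then

$$\int_0^Tp(x)(x')^+dt=\int_0^Tp(x)(x')^-dt\ge\int_Rp(s)\,ds.\tag{1.4}$$

Let $g:\mathbb R\to(0,\infty)$ be continuous, and let $I$ and $I^{**}$ be the integrals in $(\mathcal P)$ and $(\mathcal P^{**})$. A *solution* always means a minimizer of finite value. We include the short proof of the following well known fact.

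**Proposition 1.1.** *Problems $(\mathcal P)$ and $(\mathcal P^{**})$ have the same infimum. Hence $x$ solves $(\mathcal P)$ if and only if it solves $(\mathcal P^{**})$ and $x'\in C$ a.e.*

*Proof.* Clearly $I^{**}\le I$. Let $z$ be admissible with $I^{**}(z)<\infty$, and let $z_n$ be its piecewise affine interpolant at the points $kT/n$. Since $z_n\to z$ uniformly and $g$ is positive and continuous, Jensen's inequality on each subinterval gives $\limsup I^{**}(z_n)\le I^{**}(z)$.

On each subinterval, apply (1.1) to the slope of $z_n$. Replace $z_n$ by a sawtooth with the same endpoints and with slopes $\xi_1,\xi_2$ in the proportions $\omega,1-\omega$. As the teeth shrink, the upper limit of $I$ is at most $I^{**}(z_n)+\varepsilon\int_0^Tg(z_n)\,dt$. ∎

**Definition.** Let $h:\mathbb R\to[0,\infty]$ be a Borel function. A point $m$ with $h(m)<\infty$ is a *trap* of $h$ if there are $K,\delta>0$ such that

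$$h(m)<h(s)+K\int_{[m,s]}(h(\sigma)-h(m))^+\,d\sigma\qquad\text{for }0<|s-m|\le\delta.\tag{1.5}$$

The integral measures the cost of climbing from $m$ to $s$, and $h(m)-h(s)$ is the gain per unit time from resting at $s$ instead of $m$. Positive multiples of $h$ have the same traps as $h$.

Every strict local minimum point is a trap. If $h\le h(m)$ on a one-sided neighbourhood of $m$, then $m$ is not a trap. Consequently, *if $h$ is monotone on each side of $m$, then $m$ is a trap if and only if it is a strict local minimum point*. A local minimum point of a continuous function is a trap if and only if the function is constant on neither side of it. These remarks justify the claims about the two model cases.

We can now state the main result.

**Theorem 1.2.** *Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous, with $f^{**}$ not constant, and let $g:\mathbb R\to(0,\infty)$ be continuous. Then $(f,g)$ has the attainment property if and only if both of the following conditions hold.*

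**(A)** *If $0<f^{**}(0)<f(0)$, then $g$ has no traps.*

**(B)** *For each asymptote of $f$, with intercept $q$, one of the following holds:*

- **(B1)** *$q<0$, and the local minimum points of $g$ form a null set;*
- **(B2)** *$0<q<f^{**}(0)$, and the local maximum points of $g$ form a null set;*
- **(B3)** *$0<q=f^{**}(0)$, and $g$ is constant on no nondegenerate interval.*

Under the hypotheses of [5, Theorem 1.2], $f^{**}$ is not constant and $f$ has no asymptotes, while (a) and (b) exclude traps. That theorem is therefore a special case. Note also that an asymptote with $q=0$ destroys the attainment property for every $g$.

The excluded case $f^{**}\equiv q$ follows directly from Proposition 1.1.

- If $q=0$, every admissible function solves $(\mathcal P^{**})$. One with $x'\in C$ a.e. exists exactly when $(x_T-x_0)/T\in\operatorname{co}C$. So the property holds if and only if $\operatorname{co}C=\mathbb R$.
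- If $q>0$, the infimum is $qT\inf g$, and the solutions to $(\mathcal P^{**})$ are the admissible functions with values in $G=\{g=\inf g\}$. A one-point component of $G$ allows only rest, which requires $0\in C$. In a nondegenerate component every mean slope occurs, which requires $\operatorname{co}C=\mathbb R$; sawtooth functions show that this suffices. So the property holds if and only if each component of $G$ meets the corresponding requirement.

**Example 1.** Take a Cantor set of positive measure in $[0,1]$. Let $g=2$ on it and outside $[0,1]$. On each gap, let the graph of $g$ be a flat-bottomed trapezoidal well whose depth is the length of the gap. Then (a) fails on a set of positive measure. Nevertheless $g$ has no traps: the points of the Cantor set are maximum points, and elsewhere $g$ is locally piecewise affine without strict local minima.

**Example 2.** Let $\psi$ be the piecewise affine function on $[1/2,1]$ with values $0,1,-1,-1,0$ at the nodes $1/2,5/8,3/4,7/8,1$. Set

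$$\phi(s)=2^{-n}\psi(2^n|s|)\qquad\text{for }2^{-n-1}\le|s|\le2^{-n},\quad n\ge0,$$

and $\phi=0$ elsewhere. For $\gamma>0$, put

$$g_\gamma=2+\phi^+-(\phi^-)^\gamma .$$

Near any $s\neq0$, the function $g_\gamma$ satisfies (a) and (b), so only the origin can be a trap. For $|s|\le1$, the integral $\int_{[0,s]}(g_\gamma-2)^+$ lies between two positive multiples of $s^2$. Moreover $2-g_\gamma(s)\le(2|s|)^\gamma$, and $2-g_\gamma(s)\ge|s|^\gamma$ on the flat bottoms. Hence the origin is a trap if and only if $\gamma\ge2$.

For $f(\xi)=1+(|\xi|-1)^2$, the pair $(f,g_\gamma)$ thus has the attainment property exactly when $\gamma<2$. This has three consequences.

- Attainment can fail at a point that is not a local minimum point, as the origin never is.
- All the $g_\gamma$ are obtained from $g_1$ by increasing changes of the values, so the ordering of the values of $g$ does not decide attainment.
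- For every $\gamma>1$, the mean of $g_\gamma$ over $[0,s]$ exceeds $g_\gamma(0)$ for all small $s\ne0$. So the sign of these means does not decide it either.

**Example 3.** Let $f(\xi)=\max\{|\xi|,2|\xi|-1\}+(|\xi|-1)^+e^{-|\xi|}$. Then $f^{**}(\xi)=\max\{|\xi|,2|\xi|-1\}$, and $f$ has two asymptotes with intercept $-1$. The pair $(f,g)$ has the attainment property exactly when the local minimum points of $g$ form a null set.

The role of traps does not depend on the product structure. Let $L:\mathbb R^2\to[0,\infty]$, let $L^{**}$ be its convex envelope in the second variable, and assume that

$$L\text{ and }L^{**}\text{ are Borel, and every }L(s,\cdot)\text{ is lower semicontinuous.}\tag{1.6}$$

Let $J,J^{**}$ and $(\mathcal Q),(\mathcal Q^{**})$ be the corresponding integrals and minimum problems, with the same boundary conditions as before. Set

$$\Delta(s)=\{\xi:L^{**}(s,\xi)<L(s,\xi)\},\qquad h(s)=L^{**}(s,0),\qquad M=\{s:0\in\Delta(s)\}.$$

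**Theorem 1.3.** *Let $L$ satisfy (1.6).*

(i) *Assume that every component of every $\Delta(s)$ is bounded, and that for each $m\in M$ there is $r>0$ such that*

$$[-r,r]\subset\Delta(s)\qquad\text{for }|s-m|\le r.\tag{1.7}$$

*If no point of $M$ is a trap of $h$, then $(\mathcal Q)$ has a solution whenever $(\mathcal Q^{**})$ has one.*

(ii) *Assume that $L$ and $L^{**}$ are finite and continuous, that $m\in M$ is a trap of $h$, and that $L^{**}(m,\cdot)$ is not affine. Then, for $x_0=x_T=m$ and all small $T$, the constant $m$ is the only solution to $(\mathcal Q^{**})$, and $(\mathcal Q)$ has no solution.*

Under superlinear growth, the hypothesis on the relaxed problem disappears.

**Corollary 1.4.** *Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous with $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$, and let $g$ be continuous with $\inf g>0$. Then $(\mathcal P)$ has a solution for all data for which its infimum is finite if and only if $f^{**}(0)\in\{0,f(0)\}$ or $g$ has no traps.*

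*Proof.* The envelope $f^{**}$ is superlinear, so it is not constant and (B) is void. By the direct method [11, Chapter VIII], $(\mathcal P^{**})$ has a solution whenever its infimum is finite. Apply Proposition 1.1 and Theorem 1.2. ∎

**Corollary 1.5.** *Let $L\ge0$ and $L^{**}$ be finite and continuous, and let $L(s,\xi)\ge\Theta(\xi)$ for a convex, superlinear $\Theta$. Then $(\mathcal Q)$ has a solution for all $T,x_0,x_T$ if and only if no point of $M$ is a trap of $h$.*

*Proof.* Since $L^{**}\ge\Theta$, problem $(\mathcal Q^{**})$ always has a solution, and no $L^{**}(s,\cdot)$ is affine on a half line. Condition (1.7) holds by continuity. Apply Theorem 1.3. ∎

## 2. PROOF OF THE MAIN RESULTS

The existence proof first changes the speed of a relaxed solution so that its derivative leaves the set where $L^{**}<L$, except on one interval of rest. It then shows that a rest at a point other than a trap can be replaced by loops. Nonexistence follows from lower bounds that identify the relaxed solutions.

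In the five lemmas below, $L$ satisfies (1.6). They apply in particular to $L(s,\xi)=g(s)f(\xi)$. Measurable functions are replaced by Borel representatives when needed.

**Lemma 2.1.** *Let $z\in AC([0,T])$ and $0\le\lambda\in L^1(0,T)$, with $z'=0$ a.e. on $\{\lambda=0\}$. Set $\tau(t)=\int_0^t\lambda$. Then there is $y\in AC([0,\tau(T)])$ with $y\circ\tau=z$ and*

$$\int_0^{\tau(T)}\Phi(y,y')=\int_{\{\lambda>0\}}\lambda\,\Phi(z,z'/\lambda)\,dt\tag{2.1}$$

*for every Borel function $\Phi:\mathbb R^2\to[0,\infty]$.*

*Proof.* Let $\rho(u)=\min\tau^{-1}(u)$. We have $\rho(\tau(t))=t$ outside countably many intervals on which $\lambda=0$ a.e. Also, $\tau$ carries the measure $\lambda\,dt$ to Lebesgue measure. Therefore

$$\int_0^{\tau(t)}\varphi(\rho(u))\,du=\int_0^t\varphi\lambda$$

for every Borel $\varphi\ge0$, and also whenever $\varphi\lambda$ is integrable.

Let $w=z'/\lambda$ on $\{\lambda>0\}$ and $w=0$ elsewhere, and put $y(u)=z(0)+\int_0^uw\circ\rho$. Then $y\circ\tau=z$, $y=z\circ\rho$, and $y'=w\circ\rho$ a.e. This gives (2.1). ∎

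For a solution $z$ to $(\mathcal Q^{**})$, write

$$F(t,\lambda)=\lambda L^{**}(z(t),z'(t)/\lambda),\qquad\lambda>0.$$

The next lemma is the form of the DuBois-Reymond condition that we need.

**Lemma 2.2.** *Let $z$ solve $(\mathcal Q^{**})$ and let $S\subset[0,T]$ have positive measure. Suppose that, for each $t\in S$, the function $L^{**}(z(t),\cdot)$ coincides near $z'(t)$ with an affine function whose value at zero is $q(t)$. Then there is $c\in\mathbb R$ such that $q=c$ a.e. on $S$ and, for each $\lambda\in(0,1)$,*

$$F(t,\lambda)-F(t,1)\ge c(\lambda-1)\qquad\text{for a.e. }t\in[0,T].\tag{2.2}$$

*Proof.* For $t\in S$ and $\lambda$ near $1$,

$$F(t,\lambda)-F(t,1)=q(t)(\lambda-1).\tag{2.3}$$

In particular $q$ is measurable. Let $c=\operatorname{ess\,inf}_Sq$ and take a real number $c'>c$. By (2.3), there are $\mu>1$ and a set $A\subset S$ of positive measure on which $F(t,\mu)-F(t,1)<c'(\mu-1)$.

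Suppose that $F(t,\lambda)-F(t,1)<c'(\lambda-1)$ on a set $B$ of positive measure, for some $\lambda\in(0,1)$. Shrinking both sets, we may assume that they are disjoint and that $(\mu-1)|A|=(1-\lambda)|B|>0$. Apply Lemma 2.1 with the rate $\mu$ on $A$, $\lambda$ on $B$, and $1$ elsewhere. This gives an admissible $y$ with $J^{**}(y)<J^{**}(z)$, a contradiction.

Thus (2.2) holds with every $c'>c$ in place of $c$. Using it for rational $\lambda$ near $1$, together with (2.3), we get $q\le c'$ a.e. on $S$. Hence $c$ is finite and $q=c$ a.e. on $S$. Letting $c'\downarrow c$ gives (2.2). ∎

**Lemma 2.3.** *Let $z$ solve $(\mathcal Q^{**})$, and assume that*

$$\{kz'(t):k\ge1\}\not\subset\Delta(z(t))\qquad\text{for a.e. }t\text{ with }z'(t)\ne0.\tag{2.4}$$

*Then there are a solution $y$ to $(\mathcal Q^{**})$ and a possibly degenerate interval on which $y$ is constant and outside which $y'\notin\Delta(y)$ a.e.*

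*Proof.* Let $S=\{t:z'(t)\in\Delta(z(t))\}$. If $|S|=0$, take $y=z$.

Otherwise, for $t\in S$, let $(a(t),b(t))$ be the component of $\Delta(z(t))$ containing $z'(t)$. The endpoints are measurable. Indeed, $\{b<k\}$ is the projection of the Borel set

$$\{(t,\xi):t\in S,\ z'(t)<\xi<k,\ \xi\notin\Delta(z(t))\},$$

and similarly for $a$. By Lemma 2.2, the intercept of this component equals a constant $c$ for a.e. $t\in S$. We discard the exceptional null sets.

Put $e(t)=b(t)$ if $z'(t)>0$ and $e(t)=a(t)$ if $z'(t)<0$. This number is finite by (2.4). Let $Z$ be the set of $t\in S$ with $a(t)\le0\le b(t)$. We define a rate $\lambda$ as follows.

- Outside $S$, let $\lambda=1$.
- On $Z$, let $\lambda=z'/e$ where $z'\ne0$, and $\lambda=0$ where $z'=0$. Thus $0\le\lambda<1$ on $Z$.
- On $S\setminus Z$, both endpoints are finite and have the sign of $z'$. The ratios $z'/a$ and $z'/b$ are therefore two numbers $0<\lambda_-<1<\lambda_+$. Partition $S\setminus Z$ into the sets $S_k$ on which $k<\lambda_+\le k+1$, for $k\ge1$. Let $\lambda=\lambda_+$ on $S_k\cap[0,t_k]$ and $\lambda=\lambda_-$ on the rest of $S_k$. By the intermediate value theorem, we can choose $t_k$ so that $\int_{S_k}\lambda=|S_k|$.

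Then $\lambda$ is integrable and

$$\int_0^T\lambda=T-\ell,\qquad\text{where }\ell=\int_Z(1-\lambda)\ge0.$$

Where $\lambda>0$, we have $z'/\lambda\notin\Delta(z)$ and $F(t,\lambda(t))=F(t,1)+c(\lambda(t)-1)$. Where $\lambda=0$, we have $F(t,1)=c$. Lemma 2.1 therefore gives a function $y_0$ on $[0,T-\ell]$, joining $x_0$ to $x_T$, such that $y_0'\notin\Delta(y_0)$ a.e. and

$$\int_0^{T-\ell}L^{**}(y_0,y_0')=J^{**}(z)-c\ell .$$

If $\ell=0$, we are done. Otherwise choose $t_0\in Z$ and put $m=z(t_0)=y_0(\tau(t_0))$. Since $0$ lies in the closure of the component at $t_0$, we have $h(m)=c$. Inserting into $y_0$, at time $\tau(t_0)$, a rest of length $\ell$ at $m$ gives the required $y$. ∎

The last two lemmas contain the two sides of the trap criterion.

**Lemma 2.4.** *Let $y$ solve $(\mathcal Q^{**})$ and be equal to $m$ on an interval of length $\ell>0$. Assume that (1.7) holds and that $m$ is not a trap of $h$. Then:*

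(i) *$h=h(m)$ a.e. on a segment $[m,s_1]$ with $0<|s_1-m|\le r$;*

(ii) *if the component of $\Delta(s)$ containing $0$ is bounded for every $s\in[m,s_1]$, then $y$ can be changed on its interval of rest into a solution to $(\mathcal Q^{**})$ satisfying $y'\notin\Delta(y)$ a.e. on that interval.*

*Proof.* (i) Let $\delta=\min\{r,r\ell/4\}$ and $0<|s-m|\le\delta$. Replace the rest by a motion from $m$ to $s$ at speed $r$, a rest at $s$, and a return at speed $r$. By (1.7),

$$L^{**}(\sigma,r)+L^{**}(\sigma,-r)=2h(\sigma)\qquad\text{for }\sigma\in[m,s].$$

The minimality of $y$ thus gives

$$\ell h(m)\le\frac2r\int_{[m,s]}h+\Big(\ell-\frac{2|s-m|}{r}\Big)h(s).$$

Set $U(s)=\int_{[m,s]}(h-h(m))^+$. Since $\ell-2|s-m|/r\ge\ell/2$, it follows that

$$h(m)-h(s)\le\frac4{r\ell}\,U(s).\tag{2.5}$$

If $U(s)>0$ for all such $s$, then (1.5) holds with $K=8/(r\ell)$, and $m$ is a trap. Hence $U(s_1)=0$ for some $s_1$ with $0<|s_1-m|\le\delta$. So $h\le h(m)$ a.e. on $[m,s_1]$, while (2.5) gives $h\ge h(m)$ there.

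(ii) Let $\alpha(\sigma)<-r$ and $\beta(\sigma)>r$ be the endpoints of the component of $\Delta(\sigma)$ containing $0$. They are measurable, as in Lemma 2.3. For $s\in[m,s_1]$, consider the loop from $m$ to $s$ and back that has velocity $\beta(\sigma)$ when passing upwards through $\sigma$ and $\alpha(\sigma)$ when passing downwards. It is obtained from the loop of unit speed by Lemma 2.1. Its duration is

$$\vartheta(s)=\int_{[m,s]}\Big(\frac1\beta+\frac1{|\alpha|}\Big)d\sigma.$$

Since $L^{**}(\sigma,\cdot)$ is affine on $[\alpha(\sigma),\beta(\sigma)]$, its cost is

$$\int_{[m,s]}\Big(\frac{L^{**}(\sigma,\beta)}{\beta}+\frac{L^{**}(\sigma,\alpha)}{|\alpha|}\Big)d\sigma=\int_{[m,s]}h\Big(\frac1\beta+\frac1{|\alpha|}\Big)d\sigma=h(m)\vartheta(s).$$

The function $\vartheta$ is continuous and vanishes only at $m$. Hence $\vartheta(s)=\ell/n$ for some $s$ and some integer $n$. Replace the rest by $n$ copies of this loop. ∎

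**Lemma 2.5.** *Let $m$ be a trap of $h$. Suppose that $h$ and a function $d$ are finite and continuous near $m$, and that, for some $\kappa,V>0$ and a fixed sign,*

$$L^{**}(s,\xi)\ge h(s)+d(s)\xi+\kappa(\pm\xi-V)^+\tag{2.6}$$

*for all $s$ near $m$ and all $\xi$. Then, for $x_0=x_T=m$ and all small $T$, the constant $m$ is the only solution to $(\mathcal Q^{**})$.*

*Proof.* Reversing time if necessary, we take the sign $+$. Choose $\delta$ so that the hypotheses and (1.5) hold on $Y=[m-\delta,m+\delta]$. Let $x$ be admissible and not constant. By (1.3), $\int_0^T\chi_Y(x)d(x)x'\,dt=0$. Since $L^{**}\ge0$, it follows that

$$J^{**}(x)\ge\int_0^T\chi_Y(x)\big[h(x)+\kappa(x'-V)^+\big]dt.\tag{2.7}$$

If $x$ leaves $Y$, then (1.4) and (2.7) give $J^{**}(x)\ge\kappa(\delta-VT)$. This exceeds $h(m)T$ for small $T$.

Suppose now that the range $R$ of $x$ lies in $Y$. Put

$$u=h-h(m),\qquad H=\max_Yu^+,\qquad U=\int_Ru^+.$$

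We have $U>0$, because otherwise (1.5) would give $u>0$ on $R\setminus\{m\}$. In particular $H>0$. Again by (1.5), $u^-\le KU$ on $R$. Moreover, (1.4) gives

$$U\le\int_0^Tu^+(x)(x')^+dt\le V\int_0^Tu^+(x)\,dt+H\int_0^T(x'-V)^+dt.$$

With $\nu=\min\{1/V,\kappa/H\}$, we obtain from (2.7)

$$J^{**}(x)-h(m)T\ge\int_0^Tu^+(x)\,dt+\kappa\int_0^T(x'-V)^+dt-KUT\ge(\nu-KT)U.$$

This is positive for $T<\nu/K$. Both bounds on $T$ are independent of $x$. ∎

*Proof of Theorem 1.3.* (i) Condition (2.4) holds for every solution to $(\mathcal Q^{**})$, because the components of $\Delta(s)$ are bounded. Let $y$ be given by Lemma 2.3. If its interval of rest is degenerate, or if its value there is not in $M$, then $y'\notin\Delta(y)$ a.e. Otherwise Lemma 2.4 produces a solution with this property. Such a solution satisfies $J(y)=J^{**}(y)$, so it solves $(\mathcal Q)$.

(ii) By continuity, (1.7) holds. Hence $L^{**}(s,\xi)=h(s)+d(s)\xi$ near $(m,0)$, with $h$ and $d$ continuous. For $s$ near $m$, the function

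$$\varphi(s,\xi)=L^{**}(s,\xi)-h(s)-d(s)\xi$$

is continuous, nonnegative and convex in $\xi$, and it vanishes at $\xi=0$. Since $L^{**}(m,\cdot)$ is not affine, $\varphi(m,\pm V)>0$ for some $V>0$ and some sign. Continuity and convexity then give (2.6), so Lemma 2.5 applies.

Now apply (1.1) to $L(m,\cdot)$ at $\xi=0$. Fine sawtooth functions and the continuity of $L$ show that the infimum of $(\mathcal Q)$ is at most $h(m)T$. A solution to $(\mathcal Q)$ would therefore solve $(\mathcal Q^{**})$, and so be the constant $m$. This is impossible, because $L(m,0)>h(m)$. ∎

*Proof of Theorem 1.2.* We take $L=gf$, so that $\Delta(s)=\Delta$ and $h=f^{**}(0)g$. As $f^{**}$ is nonnegative and not constant, it is not affine on $\mathbb R$. Thus every asymptote is a half line. By the reflection $x\mapsto-x$, it is enough to discuss an asymptote $(a,\infty)$, on which $f^{**}(\xi)=q+d\xi$. The proof has three steps.

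**Step 1.** Under (B), every solution to $(\mathcal P^{**})$ satisfies (2.4).

**Step 2.** Conditions (A) and (B) together are sufficient, and (A) is necessary.

**Step 3.** Condition (B) is necessary.

*Proof of Step 1.* Let $z$ solve $(\mathcal P^{**})$. We must show that $E=\{t:z'(t)>a^+\}$ is null. Suppose that it is not. By Lemma 2.2, $qg(z)=c$ a.e. on $E$ for some constant $c$.

For a.e. $t$ with $z'(t)>0$, choose a rational $\lambda\in(0,1)$ with $z'(t)/\lambda>a$. Since $f^{**}(\xi)\ge q+d\xi$ everywhere, (2.2) gives

$$c(\lambda-1)\le g(z)\big[q\lambda+dz'-f^{**}(z')\big]\le qg(z)(\lambda-1).$$

Therefore

$$qg(z)\le c\qquad\text{a.e. on }\{z'>0\}.\tag{2.8}$$

Take $t_0\in E\cap(0,T)$ with $qg(z(t_0))=c$. There are $t_1<t_0<t_2$ with $z(t_1)<z(t_0)<z(t_2)$. For $p=(qg-c)^+$, (1.3) and (2.8) yield

$$\int_{z(t_1)}^{z(t_2)}p(s)\,ds=\int_{t_1}^{t_2}p(z)z'\,dt\le0.\tag{2.9}$$

So $qg\le c$ near $z(t_0)$, and $z(t_0)$ is a local maximum point of $qg$. In cases (B1) and (B2), such points form a null set. Then $z'=0$ a.e. on $E$, a contradiction.

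In case (B3), $f^{**}(\xi)=q+d\xi$ on all of $[0,\infty)$, by convexity. Lemma 2.2 with $S=\{z'>0\}$ shows that $qg(z)=c$ a.e. on this set. Hence (2.9) holds with $p=|qg-c|$, and $g$ is constant near $z(t_0)$. This contradicts (B3).

*Proof of Step 2.* Assume (A) and (B), and let $(\mathcal P^{**})$ have a solution. By Step 1, Lemma 2.3 gives a solution $y$ with $y'\in C$ a.e. outside an interval on which $y$ equals a constant $m$. We are done if this interval is degenerate or if $0\notin\Delta$.

Otherwise (1.7) holds. Moreover $h$ has no traps: either $h\equiv0$, or $h$ is a positive multiple of $g$ and (A) applies. By Lemma 2.4(i) and continuity, $h$ is constant on a nondegenerate interval.

Suppose that the component of $\Delta$ containing $0$ is unbounded. Then it is an asymptote with intercept $f^{**}(0)$, so (B3) must hold. But then $f^{**}(0)>0$ and $h$ is constant on no nondegenerate interval, a contradiction. The component is therefore bounded, and Lemma 2.4(ii) yields a solution to $(\mathcal P)$.

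Conversely, let $0<f^{**}(0)<f(0)$ and let $m$ be a trap of $g$. Let $d_0$ be the slope of $f^{**}$ at $0$. The function $f^{**}(\xi)-f^{**}(0)-d_0\xi$ is convex, nonnegative and not constant. Hence (1.2) gives (2.6), with $d(s)=d_0g(s)$. By Lemma 2.5, for $x_0=x_T=m$ and small $T$, the constant $m$ is the only solution to $(\mathcal P^{**})$. Since $0\notin C$, Proposition 1.1 shows that $(\mathcal P)$ has no solution.

*Proof of Step 3.* Suppose that (B) fails for the asymptote $(a,\infty)$. By Proposition 1.1,

$$\text{every solution }x\text{ to }(\mathcal P)\text{ solves }(\mathcal P^{**})\text{ and satisfies }x'\le a\text{ a.e.}\tag{2.10}$$

We shall need a localization property. Given $m\in\mathbb R$ and $\delta>0$, put $Y=[m-\delta,m+\delta]$. There is $\eta>0$ such that

$$T\le\eta,\quad|x(0)-m|\le\tfrac\delta2,\quad|x(T)-m|\le\tfrac\delta2,\quad I^{**}(x)\le\eta\quad\Longrightarrow\quad x([0,T])\subset Y.\tag{2.11}$$

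Indeed, if $x$ leaves $Y$, it crosses a subinterval of $Y$ of length $\delta/2$ in both directions. Applying (1.2) to $f^{**}$, we get $I^{**}(x)\ge\kappa(\delta/2-VT)\min_Yg$. This is incompatible with a small $\eta$.

There are three ways in which (B) can fail.

**Case 1: $q=0$.** Take $v>a$, $x_0=0$ and $x_T=vT$. Since $f^{**}(\xi)\ge d\xi$, every admissible $x$ satisfies $I^{**}(x)\ge d\int_0^{vT}g$. Equality holds for $x(t)=vt$, so $(\mathcal P^{**})$ has a solution. By (2.10), $(\mathcal P)$ has none.

**Case 2: $0<q=f^{**}(0)$, and $g$ is constant on some $Y=[m-\delta,m+\delta]$.** Take $v>a$, and use the boundary values of $z(t)=m+vt$. For small $T$, (2.11) shows that every admissible $x$ with $I^{**}(x)\le I^{**}(z)$ stays in $Y$. Jensen's inequality then gives $I^{**}(x)\ge I^{**}(z)$. So $z$ solves $(\mathcal P^{**})$, while (2.10) excludes solutions to $(\mathcal P)$.

**Case 3: $0\ne q<f^{**}(0)$, and the local maximum points of $qg$ form a set of positive measure.** Here $a>0$, since $a\le0$ would give $q=f^{**}(0)$.

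Each local maximum point maximizes $qg$ on some open interval with rational endpoints. Hence there are an open interval $W$ and a number $c$ such that $qg\le c$ on $W$ and

$$A=\{s\in W:qg(s)=c\}$$

has positive measure. Let $m\in A$ be a density point of $A$, and fix $\theta_1\in(q,f^{**}(0))$. Choose $Y=[m-\delta,m+\delta]\subset W$ so small that

$$\theta(s):=c/g(s)\in[q,\theta_1]\qquad\text{for }s\in Y.$$

Note that $\theta(s)=q$ on $A\cap Y$.

For $\theta\in[q,\theta_1]$, consider the function

$$\xi\mapsto\frac{f^{**}(\xi)-\theta}{\xi},\qquad\xi>0.$$

It is lower semicontinuous and tends to $\infty$ as $\xi\downarrow0$. On $[a,\infty)$ it equals $d+(q-\theta)/\xi$, which is nondecreasing. It therefore has a finite minimum $p(\theta)$, and a largest minimum point $w(\theta)$ in $(0,a]$. Clearly $p(q)=d$, $w(q)=a$, and $p$ is nonincreasing.

The function $w$ is nonincreasing too. Indeed, if $\theta<\theta'$, adding the two minimality inequalities gives

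$$(\theta'-\theta)\Big(\frac1{w(\theta')}-\frac1{w(\theta)}\Big)\ge0.$$

Thus $p$ and $w$ are bounded Borel functions, and $w\ge w(\theta_1)>0$.

The line $\theta+p(\theta)\xi$ lies below $f^{**}$ on $(0,\infty)$ and touches it at $w(\theta)$. By convexity, it lies below $f^{**}$ on $\mathbb R$. Setting $P(s)=g(s)p(\theta(s))$, we obtain

$$g(s)f^{**}(\xi)\ge c+P(s)\xi\qquad\text{for }s\in Y,\ \xi\in\mathbb R.\tag{2.12}$$

Equality holds at $\xi=v(s)$, where

$$v(s)=2a\quad\text{on }A\cap Y,\qquad v(s)=w(\theta(s))\quad\text{on }Y\setminus A.$$

For small $\varepsilon>0$, take the data

$$x_0=m,\qquad x_T=m+\varepsilon,\qquad T=\int_m^{m+\varepsilon}\frac{ds}{v(s)}.$$

Let $z$ be the inverse of the bi-Lipschitz function $s\mapsto\int_m^s d\sigma/v(\sigma)$. Then $z'=v(z)$ a.e., and

$$I^{**}(z)=cT+\int_m^{m+\varepsilon}P(s)\,ds.$$

Both $T$ and $I^{**}(z)$ tend to zero with $\varepsilon$. By (2.11), for small $\varepsilon$ every admissible $x$ with $I^{**}(x)\le I^{**}(z)$ stays in $Y$. By (2.12) and (1.3), such an $x$ satisfies $I^{**}(x)\ge I^{**}(z)$. Hence $z$ solves $(\mathcal P^{**})$, and every solution gives equality in (2.12) a.e.

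Suppose that $x$ solves $(\mathcal P)$. By (2.10), $x'\le a$ a.e. Where $x'>0$, equality in (2.12) means that $x'$ is a minimum point of the quotient above, with $\theta=\theta(x)$. Therefore $x'\le w(\theta(x))$ a.e. Using (1.3) once more, we find

$$T\ge\int_0^T\frac{x'}{w(\theta(x))}\,dt=\int_m^{m+\varepsilon}\frac{ds}{w(\theta(s))}=T+\frac{|A\cap[m,m+\varepsilon]|}{2a}>T,$$

because $m$ is a density point of $A$. This contradiction shows that $(\mathcal P)$ has no solution, and the proof is complete. ∎
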